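# How Far Control Variates Can Improve Conditional Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Szechtman showed that a single conditional Monte Carlo estimator gains nothing from being combined linearly with the raw simulation output. This paper studies what can be gained from many conditionings. The output is an arbitrary square-integrable function of $s$ independent inputs. The analyst chooses $m$ sets, each holding at most a fraction $\gamma$ of the inputs, and may integrate out any subset of any of them. For $\gamma\le 1/2$ and $s\ge C\log^3m$, the worst-case variance ratio of the best control variates combination is $m^{-\gamma/(1-\gamma)+o(1)}$. For $\gamma>1/2$ and $s\ge C\log m$, it is $O(m^{-\kappa})$ with $\kappa>1$. We deduce that, in high dimension and at unit cost per set, conditioning improves the exponent of the worst-case Monte Carlo rate if and only if $\gamma>1/2$. The "only if" covers all adaptive, nonlinear algorithms whose input vectors have densities, are generated in advance, and share no coordinates.

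## 1 Introduction

Consider an analyst who must compute $\alpha=EX$, where $X=f(U_1,\dots,U_s)$ is a square-integrable function of $s$ independent inputs. Averaging $n$ independent copies of $X$ gives mean square error $\operatorname{var}X/n$, the canonical rate. If the inputs in a set $T$ can be integrated out exactly, conditional Monte Carlo replaces $X$ by
$$Z_T=E(X\mid U_i,\ i\notin T),$$
which has the same mean and no larger variance.

Glynn and Szechtman [5] treated the difference between $X$ and a conditional expectation as a control variate. Their Theorem 2 says that its optimal coefficient is one, so that $X$ can be discarded once $Z_T$ is available. With two conditionings the picture changes. If $s=2$, then
$$\tfrac13\,(2Z_{\{1\}}+2Z_{\{2\}}-X)$$
has variance exactly $\operatorname{var}X/9$ for every $X$, whereas no average with non-negative weights can guarantee less than $\operatorname{var}X/4$ (see Section 2). How much can be gained from many conditionings, and can the gain repay the work?

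We let the analyst choose $m$ sets of at most $\gamma s$ inputs each, where $0<\gamma<1$, and use $X-Z_T$ as a control for every $T$ contained in one of them. Throughout,
$$\theta=\frac{\gamma}{1-\gamma},\qquad \ell=1+\log m .$$
The letters $c$ and $C$ denote positive constants that depend only on $\gamma$, and on $\varepsilon$ where it appears. Our results are:

1. an integrand, constructed in Section 3 for each $s$, for which every choice of sets and coefficients leaves at least a fraction $m^{-\theta-o(1)}$ of the variance when $\gamma\le1/2$;
2. a matching upper bound, in Section 4, valid for all integrands when $\gamma\le 1/2$ and $s\ge C\ell^3$;
3. an unbiased estimator, in Section 5, with variance at most $Cm^{-\kappa}\operatorname{var}X$ for some $\kappa>1$, valid for all integrands when $\gamma>1/2$ and $s\ge C\ell$;
4. a proof, in Section 6, that $\gamma=1/2$ is the threshold for a polynomial improvement on the canonical rate in high dimension. Here each use of a set costs one unit, and the input vectors are generated in advance, with densities and without shared coordinates. This class of algorithms includes antithetics, rotation sampling, and stratification.

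For $\gamma>1/2$ we determine the best exponent only up to an absolute constant factor.

Combining several conditional estimators through control variates is an established device; see Section 2.4 of L'Ecuyer, Puchhammer, and Ben Abdellah [10]. We know of no earlier determination of its worst-case power. Rates faster than the canonical one have been obtained from growing families of controls [14] and from conditioning followed by quasi-Monte Carlo [6], [10]. Those rates rest on approximability or smoothness of the integrand, and neither is assumed here.

The closest mathematics lies outside simulation. When all sets of a given size are available, our problem reduces to the polynomial approximation problem behind approximate inclusion-exclusion [11], [9], [1]. Huang and Viola [8] study that problem under a bound on the size of the coefficients, with unspecified constants in the exponent. Our coefficients are unrestricted.

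The exponent $\theta$ was found in lossy population recovery by Polyanskiy, Suresh, and Wu [13], following Moitra and Saks [12]; see also [2]. We borrow from this work the estimator of Section 4 and the use of the three-lines theorem. Its lower bounds concern independent random erasures and do not carry over to sets chosen by design. Indeed, Section 5 beats the rate $1/m$ at which population recovery stops. The main new step is inequality (7), which holds for every family of sets.

## 2 Multiple Conditional Expectations as Controls

Write $[s]=\{1,\dots,s\}$, and assume that no input is almost surely constant. The Hoeffding decomposition (see [4]) is $X=\alpha+\sum_{\emptyset\ne u\subseteq[s]}X_u$, where $X_u$ depends only on $(U_i:i\in u)$ and integrates to zero in each of these variables. The $X_u$ are orthogonal. We put $\sigma_u^2=\operatorname{var}X_u$. Passing from $X$ to $Z_T$ deletes exactly those $X_u$ for which $u$ meets $T$.

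A *design of size $m$* is a list $S_1,\dots,S_m$ of subsets of $[s]$ with $|S_a|\le\gamma s$. Let $\mathcal K$ be the family of all sets contained in some $S_a$, and put
$$X(\boldsymbol\lambda)=X-\sum_{T\in\mathcal K}\lambda_T(X-Z_T).$$
Since $Z_\emptyset=X$, these estimators are exactly the sums $\sum_{T\in\mathcal K}\mu_TZ_T$ with $\sum\mu_T=1$. To any real coefficients $\mu_T$ we attach the *multiplier*
$$p(u)=\sum_{T\in\mathcal K}\mu_T\,I(u\cap T=\emptyset).$$
Then
$$\sum_{T\in\mathcal K}\mu_TZ_T=p(\emptyset)\,\alpha+\sum_{u\neq\emptyset}p(u)X_u. \tag{1}$$
The estimators $X(\boldsymbol\lambda)$ therefore correspond to the multipliers with $p(\emptyset)=1$, and
$$\operatorname{var}X(\boldsymbol\lambda)=\sum_{u\ne\emptyset}p(u)^2\sigma_u^2. \tag{2}$$

Put $x_i=I(i\in u)$, so that $I(u\cap T=\emptyset)=\prod_{i\in T}(1-x_i)$. Because $\mathcal K$ is closed under taking subsets, the space of multipliers has two further descriptions:

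- It consists of all sums $\sum_{a=1}^m g_a(u\cap S_a)$, with arbitrary functions $g_a$.
- For each real $r$, it has the basis $\prod_{i\in v}(x_i-r)$, $v\in\mathcal K$.

If $m=1$, then $p(u)=1$ is forced whenever $u$ misses $S_1$. So $Z_{S_1}$ is optimal, in agreement with [5]. In the example of Section 1, $p(u)=\pm1/3$ for all $u\neq\emptyset$. Negative weights are essential: if all $\mu_T\ge0$, then $s^{-1}\sum_ip(\{i\})\ge1-\gamma$, and an additive $X$ with equal component variances retains at least a fraction $(1-\gamma)^2$ of its variance.

The quantity we study is
$$R_s(m,\gamma)=\sup_X\ \min_{S_1,\dots,S_m}\ \min_{\boldsymbol\lambda}\ \frac{\operatorname{var}X(\boldsymbol\lambda)}{\operatorname{var}X},$$
with the supremum over $0<\operatorname{var}X<\infty$. Both the design and the coefficients may be tailored to $X$.

Our upper bounds do not need this freedom. A *randomized rule* is a design together with a multiplier satisfying $p(\emptyset)=1$, drawn independently of the inputs from a law that does not depend on $f$. Its estimator is unbiased. If $Ep(u)^2\le A$ for all $u\ne\emptyset$, then (2) shows that its variance is at most $A\operatorname{var}X$, and hence that $R_s(m,\gamma)\le A$.

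## 3 Construction of a Hard Integrand

Let $u_j$ be the set of values obtained in $j$ independent uniform draws from $[s]$. For $u\neq\emptyset$, set
$$\sigma_u^2=\sum_{j\ge1}\frac{P(u_j=u)}{j(j+1)}. \tag{3}$$
These numbers sum to one. Choose functions $\phi_i$ such that $\phi_i(U_i)$ has mean zero and variance one, and let
$$X^*=\sum_{u\ne\emptyset}\sigma_u\prod_{i\in u}\phi_i(U_i).$$
Then $\operatorname{var}X^*=1$, and $X^*$ depends on neither $m$ nor $\gamma$.

**Theorem 1.** *For every $s$, every design of size $m$, and every $\boldsymbol\lambda$, the variance $V=\operatorname{var}X^*(\boldsymbol\lambda)$ satisfies the following bounds.*

*(a) If $\gamma<1/2$, then $V\ge c\,m^{-\theta}\,\ell^{-8/(1-\theta)}$.*

*(b) If $\gamma=1/2$, then $V\ge c\,m^{-1-\varepsilon}$ for each $\varepsilon>0$.*

*(c) For every $\gamma\in(0,1)$, $V\ge c\,m^{-\theta-1}\ell^{-2}$.*

**Proof.** Let $p$ be the multiplier, with coefficients $\mu_T$, and put $\tau_T=|T|/s\in[0,\gamma]$.

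*Step 1: averages of the multiplier.* By (2) and (3), $Ep(u_j)^2\le j(j+1)V$ for $j\ge1$. Hence the numbers
$$p_j=Ep(u_j)=\sum_T\mu_T(1-\tau_T)^j$$
satisfy
$$p_0=1,\qquad |p_j|\le(j+1)\sqrt V\quad(j\ge1). \tag{4}$$

For $t\ge0$, let $u(t)=u_J$, where $J$ is an independent Poisson variable with mean $t$. The elements of $[s]$ belong to $u(t)$ independently, each with probability $1-e^{-t/s}$. Put $q(u)=p(u)-I(u=\emptyset)$. Since $q(\emptyset)=0$,
$$Eq(u(t))^2\le V\,EJ(J+1)\le V(1+t)^2. \tag{5}$$
Also put $h(t)=P(u(t)\in\mathcal K)$. A union bound over the sets $S_a$ gives
$$P(u_j\in\mathcal K)\le\min(1,m\gamma^j),\qquad h(t)\le me^{-(1-\gamma)t}. \tag{6}$$

*Step 2: a growth bound for every design.* Define the entire function
$$G(t)=\sum_T\mu_Te^{-\tau_Tt}.$$
We claim that for complex $t$, real $t_0>0$, and $d=|t-t_0|$,
$$|G(t)|\le e^{d-t_0}h(d)+\sqrt{mV}\,(1+t_0)\exp\Big(\frac{\gamma d^2}{2t_0}\Big). \tag{7}$$

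Put $r=1-e^{-t/s}$ and $r_0=1-e^{-t_0/s}$. Under the law of $u(t_0)$, the products $\prod_{i\in v}(x_i-r_0)$, $v\subseteq[s]$, form an orthogonal basis with squared norms $(r_0(1-r_0))^{|v|}$. Let $\hat q(v)$ be the coefficients of $q$ in this basis. Those of $I(u=\emptyset)=\prod_i(1-x_i)$ are $(-1)^{|v|}(1-r_0)^{s-|v|}$, and those of $p$ vanish outside $\mathcal K$. Now $G(t)$ is the value of the multilinear polynomial $p$ at $x_1=\dots=x_s=r$. Therefore
$$G(t)=e^{-t_0}\sum_{v\in\mathcal K}\Big(\frac{r_0-r}{1-r_0}\Big)^{|v|}+\sum_{v\in\mathcal K}\hat q(v)(r-r_0)^{|v|}. \tag{8}$$

We have $|r_0-r|/(1-r_0)=|e^{(t_0-t)/s}-1|\le e^{d/s}-1$. So the first term of (8) has modulus at most
$$e^{-t_0}\sum_{v\in\mathcal K}(e^{d/s}-1)^{|v|}=e^{d-t_0}h(d).$$

For the second term, put $\chi=|r-r_0|^2/(r_0(1-r_0))$. By the Cauchy-Schwarz inequality and (5), its squared modulus is at most
$$Eq(u(t_0))^2\sum_{v\in\mathcal K}\chi^{|v|}\le V(1+t_0)^2\,m(1+\chi)^{\gamma s}.$$
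Write $y=t/s$ and $y_0=t_0/s$. Applying Cauchy-Schwarz to the exponential series gives $|e^y-1|^2\le(e^{y_0}-1)(e^{|y|^2/y_0}-1)$. Hence
$$1+\chi=\frac{|1-r|^2}{1-r_0}+\frac{|r|^2}{r_0}=e^{y_0-2\operatorname{Re}y}\Big(1+\frac{|e^y-1|^2}{e^{y_0}-1}\Big)\le e^{|y-y_0|^2/y_0}.$$
Thus $(1+\chi)^s\le e^{d^2/t_0}$, which proves (7).

Now take $t=0$ and $t_0=\log(2m)/(1-\gamma)$. Since $G(0)=1$, (6) and (7) give
$$1\le\tfrac12+\sqrt{mV}\,(1+t_0)(2m)^{\theta/2}.$$
This proves (c). From here on, $\gamma\le1/2$.

*Step 3: the first term of (7).* Put $b=(1-\theta)/2\in[0,1/2)$. By concavity, $\gamma^b\le1-b(1-\gamma)=\gamma+1/2$. Since $\min(1,x)\le x^b$ for $x>0$, (6) gives
$$e^dh(d)=\sum_{j\ge0}P(u_j\in\mathcal K)\frac{d^j}{j!}\le m^be^{(\gamma+1/2)d}.$$
For $t\ne0$, choose $t_0=|t|$. Then $d\le2t_0$ and $d^2/(2t_0)=|t|-\operatorname{Re}t$. Moreover,
$$\frac{\gamma d^2}{2t_0}-\big(\gamma+\tfrac12\big)d+t_0=\frac{(2t_0-d)(t_0-\gamma d)}{2t_0}\ge0.$$
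With $M=m^b+\sqrt{mV}\ge1$, inequality (7) therefore yields
$$|G(t)|\le M(1+|t|)\,e^{\gamma(|t|-\operatorname{Re}t)}\qquad(t\in\mathbb C). \tag{9}$$

*Step 4: interpolation between (4) and (9).* Consider the rational function
$$F(\zeta)=\sum_T\mu_T\frac{1-\zeta}{1-\tau_T\zeta}.$$
It is analytic for $\operatorname{Re}\zeta<1/\gamma$, it is $O(|\zeta|)$ at infinity, and $F(1)=0$. Fix $0<\delta\le1/2$. We bound $F-1$ on two vertical lines.

On the line $\operatorname{Re}\zeta=1/2-\delta$, put $z=\zeta/(\zeta-1)$. Then $1-|z|^2=2\delta/|1-\zeta|^2$, so $1-|z|\ge\delta/|1-\zeta|^2$. Summing geometric series shows that $F(\zeta)=\sum_{j\ge0}p_jz^j$. By (4),
$$|F(\zeta)-1|\le\frac{\sqrt V}{(1-|z|)^2}\le\sqrt V\,\delta^{-2}(1+|\zeta|)^4.$$

On the line $\operatorname{Re}\zeta=1/(2\gamma)-\delta$, put
$$D=|1-\gamma\zeta|-\gamma|\zeta|=\frac{2\gamma\delta}{|1-\gamma\zeta|+\gamma|\zeta|}\ge\frac{2\gamma\delta}{1+|\zeta|}.$$
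Choose $w$ with $|w|=1$ and $w(1-\gamma\zeta)=|1-\gamma\zeta|$. For $0\le\tau\le\gamma$ we have $\operatorname{Re}(w(1-\tau\zeta))\ge D>0$. Termwise integration therefore gives
$$F(\zeta)=(1-\zeta)\,w\int_0^\infty e^{-wy}G(-\zeta wy)\,dy.$$
By (9), the integrand has modulus at most $M(1+|\zeta|y)e^{-Dy}$. It follows that
$$|F(\zeta)-1|\le CM\delta^{-2}(1+|\zeta|)^4.$$

The strip between these lines has width $1/(2\theta)$ and lies in the half-plane $\operatorname{Re}\zeta\ge0$, where $|1+\zeta|\ge(1+|\zeta|)/\sqrt2$. The function $(F(\zeta)-1)/(1+\zeta)^4$ is bounded and analytic on the closed strip. For real $x$ in its interior, Hadamard's three-lines theorem gives
$$|F(x)-1|\le C\delta^{-2}\,V^{(1-\omega)/2}M^{\omega},\qquad\omega=\theta(2x-1+2\delta). \tag{10}$$

*Step 5: proof of (a).* We may assume that $V\le m^{-\theta}$, so that $M\le2m^b$. In (10), take
$$x=1,\qquad\delta=\frac1{2\ell}\min\Big(1,\frac1{2\gamma}-1\Big).$$
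Then $\omega=\theta(1+2\delta)\le\theta/(2\gamma)=(1+\theta)/2$. Since $F(1)=0$, we obtain $1\le C\ell^2V^{(1-\omega)/2}m^{b\omega}$, that is,
$$V\ge(C\ell^2)^{-2/(1-\omega)}\,m^{-\omega(1-\theta)/(1-\omega)}.$$
Here $2/(1-\omega)\le4/(1-\theta)$, and
$$\frac{\omega(1-\theta)}{1-\omega}=\theta+\frac{2\theta\delta}{1-\omega}\le\theta+\frac C\ell.$$
Since $m^{1/\ell}\le e$, assertion (a) follows.

*Step 6: proof of (b).* Now $\theta=1$ and $b=0$. We may assume that $V\le1/m$, so that $M\le2$. Fix $\eta\in(0,1/2)$ so small that $x=1-\eta$ satisfies $x^{-2}\le1+\varepsilon$ and $2\eta/x\le\varepsilon$. We have
$$F(x)=\eta\int_0^\infty e^{-y}G(-xy)\,dy.$$
Applying (7) with $t=-xy$ and $t_0=xy$ gives
$$|F(x)|\le\int_0^\infty\eta e^{-\eta y}\big[h(2xy)+\sqrt{mV}\,(1+y)\big]\,dy.$$
We know that $h\le1$, and (6) gives $h(2xy)\le1/2$ for $y\ge\log(2m)/x$. Hence
$$|F(x)|\le1-\tfrac12(2m)^{-\eta/x}+2\sqrt{mV}/\eta.$$
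On the other hand, (10) with $\delta=\eta^2$ gives $|F(x)-1|\le CV^{\eta x}$. Combining the two,
$$m^{-\eta/x}\le C\big(V^{\eta x}+\sqrt{mV}\big).$$
So $V\ge c\min(m^{-1/x^2},\,m^{-1-2\eta/x})\ge c\,m^{-1-\varepsilon}$. ∎

Thus, for $\gamma<1/2$ and large $m$, the best use of $m$ conditionings on one replication of $X^*$ is worth much less than $m$ independent replications. This is so even if the analyst knows every covariance and optimizes the design.

## 4 Connections to Population Recovery

In lossy population recovery, one sees $m$ independent binary strings from an unknown distribution, with each bit retained with probability $\gamma$ and otherwise erased. The goal is to estimate the probability of the zero string. The minimax mean square error in high dimension is $m^{-\min(\theta,1)}$ up to logarithmic factors, and it is attained by averaging a function of the number of ones seen [13].

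If we identify $u$ with a string, and $u\cap S_a$ with its surviving ones, such an average becomes a multiplier. This idea gives our first upper bound. The function used in [13] solves a linear program; we write one down explicitly so that the proof is self-contained.

**Theorem 2.** *Let $\gamma<1/2$ and $s\ge2\ell^3/\gamma^2$. There is a randomized rule of size $m$ whose variance is at most $Cm^{-\theta}\operatorname{var}X$ for every square-integrable $X$.*

**Proof.** Put $\beta=\gamma-\gamma/(2\ell)$ and $L=\beta(1-\beta)^{-1}\log m$. For integers $k\ge0$, define
$$g(k)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1/(2\beta)}\Big(1-\frac1{\beta\zeta}\Big)^k\frac{e^{L(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta,$$
with the line oriented upwards. By conjugate symmetry, $g(k)$ is real. On this line, $|1-1/(\beta\zeta)|=1$ and $\operatorname{Re}\zeta\ge1/(2\gamma)>1$. Consequently,
$$g(k)^2\le Ce^{L(1/\beta-2)}=Cme^{-L}. \tag{11}$$

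Let $B_j$ be binomial with parameters $j$ and $\beta$. Then $Eg(B_j)$ is the same integral with $(1-1/\zeta)^j$ as its first factor. Move the line to $\operatorname{Re}\zeta=1/2$. Between the two lines the integrand is $O(|\zeta|^{-2})$ at infinity, and its only possible pole is at $\zeta=1$, with residue $I(j=0)$. On the new line, $|1-1/\zeta|=1$. Hence
$$|Eg(B_j)-I(j=0)|\le\frac{e^{-L/2}}{2\pi}\int_{-\infty}^\infty\frac{dy}{1/4+y^2}=e^{-L/2}. \tag{12}$$
In particular, $|g(0)-1|\le e^{-L/2}$.

Form $S_1,\dots,S_m$ independently, placing each input in each set independently with probability $\beta$. Put
$$p(u)=1-g(0)+\frac1m\sum_{a=1}^mg(|u\cap S_a|).$$
Then $p(\emptyset)=1$. For $u\ne\emptyset$, (12) gives $|Ep(u)|\le2e^{-L/2}$, and (11) gives $\operatorname{var}p(u)\le Ce^{-L}$. Also $\theta-\beta/(1-\beta)\le4(\gamma-\beta)\le1/\ell$, so $e^{-L}\le e\,m^{-\theta}$. Therefore $Ep(u)^2\le Cm^{-\theta}$.

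By Hoeffding's inequality, the probability that some $|S_a|$ exceeds $\gamma s$ is at most $m\exp(-s\gamma^2/(2\ell^2))\le1/e$. Conditioning on the complementary event produces a randomized rule and at most doubles each $Ep(u)^2$. ∎

Theorems 1 and 2 identify the exponent. For fixed $\gamma\le1/2$,
$$R_s(m,\gamma)=m^{-\gamma/(1-\gamma)+o(1)}$$
as $m\to\infty$, uniformly in $s\ge8\ell^3/\gamma^2$. For the upper bound at $\gamma=1/2$, apply Theorem 2 with a fraction slightly below $1/2$.

## 5 Connections to Orthogonal Arrays

When more than half of the bits survive, population recovery has an unbiased estimator with bounded summands [3]. For us, the corresponding multiplier has a second moment that decays geometrically in $|u|$. Only the interactions of low order then keep the variance at the level $1/m$.

These interactions can be cancelled exactly by taking the sets from an orthogonal array. We obtain the array from a random linear code, using the usual Gilbert-Varshamov count; see [7] for the relation between codes and arrays.

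**Theorem 3.** *Let $\gamma>1/2$. There are constants $\kappa>1$ and $C$, depending only on $\gamma$, with the following property. Whenever $s\ge C\ell$, there is a randomized rule of size $m$ whose variance is at most $Cm^{-\kappa}\operatorname{var}X$ for every square-integrable $X$. Furthermore, one can take $\kappa\ge c_0\theta$, where $c_0>0$ is an absolute constant.*

**Proof.** Bounded values of $m$ are handled by using $X$ itself, and a design may be padded with empty sets. Both constructions below split $[s]$ into $N\le C\ell$ blocks whose sizes differ by at most one. When $s\ge N$, each block has between $s/(2N)$ and $2s/N$ elements. Let $\bar u\subseteq[N]$ be the set of blocks that $u$ meets.

Choose a prime $Q\ge17$ and a subset $B$ of the field $\mathbb F_Q$ such that $\beta=|B|/Q$ lies in $(1/2,\gamma)$. Put $\rho=(1-\beta)/\beta<1$. Let $g(y)=-\rho$ for $y\in B$, and $g(y)=1$ otherwise. Under the uniform law on $\mathbb F_Q$, $g$ has mean zero and second moment $\rho$.

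It suffices to treat $m=Q^k$ with $k\ge1$. Take $N=Ak$, where $A=\lceil\log(4Q)/(\gamma-\beta)^2\rceil$. Draw $w_1,\dots,w_N\in\mathbb F_Q^k$ and $\psi_1,\dots,\psi_N\in\mathbb F_Q$ independently and uniformly. For $a\in\mathbb F_Q^k$, put
$$y_{ai}=a\cdot w_i+\psi_i,$$
and let $S_a$ be the union of the blocks $i$ for which $y_{ai}\in B$. Define
$$p(u)=\frac1m\sum_{a}\ \prod_{i\in\bar u}g(y_{ai}). \tag{13}$$
The term indexed by $a$ is $-\rho$ raised to the number of blocks met by $u\cap S_a$. So $p$ is a multiplier, and $p(\emptyset)=1$.

The rows $(y_{a1},\dots,y_{aN})$ are uniform on $\mathbb F_Q^N$ and pairwise independent. For $u\ne\emptyset$, it follows that
$$Ep(u)^2=\rho^{|\bar u|}/m. \tag{14}$$
Suppose next that $u\neq\emptyset$ and that the vectors $w_i$, $i\in\bar u$, are linearly independent. Then $a\mapsto(y_{ai}:i\in\bar u)$ takes every value equally often, and so $p(u)=0$.

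Choose $\eta\in(0,1)$ so small that $(eAQ/\eta)^\eta\le Q^{1/2}$. A fixed non-trivial linear combination of the $w_i$ vanishes with probability $Q^{-k}$. Hence the probability that some collection of at most $\eta k$ of them is linearly dependent is at most
$$Q^{-k}\sum_{j\le\eta k}\binom Nj Q^j\le Q^{-k}(eAQ/\eta)^{\eta k}\le Q^{-k/2}\le\tfrac14.$$
The squares of the relative block sizes sum to at most $2/N$. By Hoeffding's inequality, the probability that some $|S_a|$ exceeds $\gamma s$ is therefore at most $me^{-(\gamma-\beta)^2N}\le1/4$.

Condition on neither of these events occurring. We obtain a randomized rule with $p(u)=0$ whenever $1\le|\bar u|\le\eta k$. For all other non-empty $u$, (14) gives
$$Ep(u)^2\le2\rho^{\eta k}/m=2m^{-\kappa},\qquad\kappa=1+\frac{\eta\log(1/\rho)}{\log Q}>1.$$
This proves the first assertion. It also proves the second when $\gamma<3/4$, since then $\theta<3$.

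For $\gamma\ge3/4$, we use the following result of Buhrman, Cleve, de Wolf, and Zalka [1]. For $2^{-N}\le\delta\le1/3$, the OR function on $\{0,1\}^N$ is uniformly approximated to within $\delta$ by a polynomial of degree $O(\sqrt{N\log(1/\delta)})$, with an absolute implied constant. Subtract such a polynomial from one and normalize at the origin. This gives an absolute constant $c_1>0$ and, for all large $N$, a polynomial $H$ of degree at most $N/2$ such that $H(\mathbf 0)=1$ and $|H|\le e^{-c_1N}$ elsewhere on $\{0,1\}^N$.

Put $r=\lfloor1/(4(1-\gamma))\rfloor\ge\theta/8$ and $k=\lfloor\log_4(m/r)\rfloor$. Arrange $N=2rk$ blocks in $r$ groups of $2k$. Take all sets obtained from $[s]$ by deleting $k$ blocks of a single group. There are at most $r4^k\le m$ of them, and each omits at least $s/(4r)\ge(1-\gamma)s$ inputs.

A collection of at most $N/2$ blocks has at most $k$ members in some group, so its union lies in one of these sets. Evaluating $H$ at the indicator vector of $\bar u$ therefore defines a multiplier with $p(\emptyset)=1$. For $u\ne\emptyset$,
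$$p(u)^2\le e^{-4c_1rk}\le Cm^{-4c_1r/\log4}.$$
The better of the two constructions has both required properties. ∎

Together with Theorem 1(c), this places the best exponent for $\gamma>1/2$ between $c_0\theta$ and $\theta+1$, and strictly above one.

Although a set $S_a$ supplies $2^{|S_a|}$ conditional expectations, the rule (13) needs only one number from it. Let $E_i$ be the operator that integrates out block $i$, and put
$$Y_a(z)=\prod_{i:\,y_{ai}\in B}\big(z+(1-z)E_i\big)X.$$
The estimator is the equally weighted average of the $Y_a(-\rho)$. Each term is a single integral over the inputs in $S_a$, against a signed measure that factorizes over blocks.

Signed measures can also be avoided. For $0\le z\le1$, $Y_a(z)$ is the expected output, given $U$, when each block of $S_a$ is independently redrawn with probability $1-z$. It is a polynomial of degree at most $N$ in $z$, so $N+1=O(\log m)$ such expectations determine $Y_a(-\rho)$. The rate stays faster than the canonical one if each of them is charged separately.

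## 6 Connection to Minimax Integration

So far, all conditionings have been applied to one input vector and combined linearly. An analyst could instead spread the budget over many correlated vectors, choose sets in response to earlier answers, and process the results nonlinearly. We now show that this does not move the threshold.

Let the inputs be uniform on $[0,1)$. An *algorithm with budget $n$* has three stages.

1. It generates a fixed finite number of vectors $U^{(1)},U^{(2)},\dots$ in $[0,1)^s$, each having a density. Their joint law does not depend on $f$ and is otherwise arbitrary, except that almost surely $U_i^{(r)}\ne U_i^{(r')}$ for all $i$ and all $r\ne r'$.
2. It makes at most $n$ calls. A call names an index $r$ and a set $S$ with $|S|\le\gamma s$. It returns the values of $Z_T$ at $U^{(r)}$ for all $T\subseteq S$.
3. It reports an estimate $\hat\alpha$.

The calls and the estimate may be any measurable functions of the vectors, the answers received so far, and auxiliary randomness. Independent sampling, antithetics, rotation sampling, stratification, and Latin hypercube sampling all meet the condition in the first stage. Let
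$$\mathcal E_s(n,\gamma)=\inf_{\text{algorithms}}\ \sup_{f:\ \operatorname{var}X\le1}E(\hat\alpha-\alpha)^2.$$

**Theorem 4.** *For all $s,n\ge1$ and $\varepsilon>0$, the following bounds hold.*

*(a) If $\gamma<1/2$, then $c/n\le\mathcal E_s(n,\gamma)\le1/n$.*

*(b) If $\gamma=1/2$, then $c\,n^{-1-\varepsilon}\le\mathcal E_s(n,\gamma)\le1/n$.*

*(c) If $\gamma>1/2$, then $\mathcal E_s(n,\gamma)\ge c\,n^{-\theta-1-\varepsilon}$. If also $s\ge C(1+\log n)$, then $\mathcal E_s(n,\gamma)\le Cn^{-\kappa}$, with $\kappa>1$ as in Theorem 3.*

**Proof.** The upper bounds come from the sample mean and from Theorem 3 applied to a single input vector.

For the lower bounds, let $\nu$ equal $1$, $1+\varepsilon$, and $\theta+1+\varepsilon$ in the three cases, and let $\sigma_u^2$ be given by (3). By Theorem 1 and homogeneity, every multiplier of every design of size $m$ satisfies
$$\sum_{u\ne\emptyset}p(u)^2\sigma_u^2\ge c\,m^{-\nu}p(\emptyset)^2. \tag{15}$$
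We turn this into a bound for all algorithms by the standard method of averaging over integrands that produce Gaussian observations; see [15].

Fix $k$, and let $D_i$ consist of the first $k$ binary digits of $U_i$. Split the remaining digits into independent uniform variables $W_{iu}$, one for each set $u$ containing $i$. Draw $\alpha$ from $N(0,1)$. Independently, draw uniform shifts $\psi(u,D)\in[0,1)$, one for each non-empty $u$ and each string $D$ of $k$ digits. Define
$$f=\alpha+\sum_{u\ne\emptyset}\sigma_u\xi_u,\qquad \xi_u=\Phi^{-1}\Big(\Big[\psi(u,D_{\min u})+\sum_{i\in u}W_{iu}\Big]\bmod1\Big).$$
Here $\Phi$ is the standard normal distribution function, and we set $\Phi^{-1}(0)=0$.

For fixed $\alpha$ and $\psi$, the variable $\xi_u$ is standard normal and depends only on the inputs in $u$. It integrates to zero in each $U_i$, $i\in u$, as one sees by integrating over $W_{iu}$ first. So $f$ has mean $\alpha$, variance one, and Hoeffding components $\sigma_u\xi_u$. The worst-case error of an algorithm is at least its average error over $\alpha$ and $\psi$.

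Let $A_k$ be the event that no two input vectors share their first $k$ digits in any coordinate. By assumption, $P(A_k)\to1$ as $k\to\infty$. Condition on the input vectors and the auxiliary randomness, at a point of $A_k$. The algorithm is now deterministic. The values $\xi_u(U^{(r)})$ involve distinct shifts, so they and $\alpha$ are independent standard normal variables.

There are finitely many possible sequences of calls. For each such sequence $\pi$, let $Y_\pi$ be the Gaussian vector of answers it would receive. The event that the algorithm makes exactly the calls $\pi$ is determined by $Y_\pi$, and on that event $\hat\alpha$ is a function of $Y_\pi$. The residual $\alpha-E(\alpha\mid Y_\pi)$ has mean zero and is independent of $Y_\pi$. Summing over $\pi$, we find that the conditional mean square error is at least
$$\min_\pi E\big(\alpha-E(\alpha\mid Y_\pi)\big)^2.$$

Fix $\pi$, and let $m_r$ be the number of distinct sets it uses at $U^{(r)}$. The sums over $r$ below run over the indices with $m_r\ge1$. The conditional mean is linear in the answers, so (1) gives
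$$E(\alpha\mid Y_\pi)=\sum_r\Big(b_r\alpha+\sum_{u\ne\emptyset}p^{(r)}(u)\,\sigma_u\,\xi_u(U^{(r)})\Big),$$
where $p^{(r)}$ is a multiplier of a design of size $m_r$ and $b_r=p^{(r)}(\emptyset)$. By (15) and the Cauchy-Schwarz inequality,
$$E\big(\alpha-E(\alpha\mid Y_\pi)\big)^2\ge\Big(1-\sum_rb_r\Big)^2+c\sum_rb_r^2m_r^{-\nu}\ge\Big(1+c^{-1}\sum_rm_r^\nu\Big)^{-1}. \tag{16}$$
Since $\nu\ge1$ and $\sum_rm_r\le n$, we have $\sum_rm_r^\nu\le n^\nu$. The worst-case error is therefore at least $P(A_k)/(1+n^\nu/c)$. Letting $k\to\infty$ completes the proof. ∎

The dimension requirement in part (c) has the right order. Since $m_r\le2^s$, inequality (16) also gives $\mathcal E_s(n,\gamma)\ge c\,2^{-s(\nu-1)}/n$. Any polynomial improvement on $1/n$ thus needs $s$ to be at least of order $\log n$.

Within this class of algorithms, the ability to integrate out any fixed fraction below one half of the inputs is worth only a constant factor in the worst case. Any fixed fraction above one half improves the exponent in high dimension, with no smoothness required. Our results leave open the exact exponent above the threshold, as well as the power of algorithms that reuse part of one input vector in another.
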